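# A sharp threshold in the Krylov dimension for projected iterated Tikhonov in general form

Claude

*Autonomous unpublished manuscript*

**Abstract**
Projected iterated Tikhonov regularization applies a general penalty $\|Lx\|$ in a Krylov subspace that does not depend on $L$. We study how large this subspace may be if the method is to converge, for worst-case noise, as the noise level $\delta$ tends to zero. For motion blur on the line and out-of-focus blur in the plane, with a derivative penalty and a smooth, nondegenerate solution such as a Gaussian, we find the exponent of the worst-case error as a function of the number $p$ of Golub-Kahan steps. Convergence turns into divergence at $p\sim c\,\delta^{-2/3}\log(1/\delta)$, with an explicit constant $c$. For motion blur and the first derivative, LSQR and unprojected iterated Tikhonov both have error $O(\delta^{1/3})$, but their combination has worst-case error of exact order $\delta^{-1/3}$ for large $p$. The lower bounds hold for all regularization parameters that meet the discrepancy principle. For general operators, the method converges for every $L$ at the LSQR stopping index, and one further step can make it diverge arbitrarily fast.

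**Keywords** Inverse problems · Iterated Tikhonov regularization · Hybrid methods · Remez inequality

## 1 Introduction

Let $A$ be a bounded injective operator between real Hilbert spaces. We wish to recover $x^\dagger\neq0$ from a perturbation $b^\delta$ of $b=Ax^\dagger$, where

$$\|b^\delta-b\|\le\delta. \tag{1}$$

Let $L$ be an injective, possibly unbounded, regularization operator, and let $\mathcal V$ be a subspace of its domain $\mathcal D(L)$. Iterated Tikhonov regularization in $\mathcal V$ starts from $x^{(0)}=0$ and computes

$$x^{(k+1)}=\operatorname*{arg\,min}_{x\in\mathcal V}\ \|Ax-b^\delta\|^2+\mu_k\|L(x-x^{(k)})\|^2,\qquad \mu_k>0. \tag{2}$$

The Projected Iterated Tikhonov (PIT) method of Buccini, Gazzola, Onisk, Pasha, and Reichel [1] takes for $\mathcal V$ the Golub-Kahan subspace

$$\mathcal V_p=\mathcal K_p(A^*A,A^*b^\delta)$$

or its Arnoldi counterpart. It selects the $\mu_k$ by a rule of Donatelli and Hanke [2] and stops by the discrepancy principle (DP). The use of $\mathcal V_p$ with a general $L$ goes back to Hochstenbach and Reichel [3]; see also [4] and the survey [5].

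The convergence theorems in [1] concern a fixed projected matrix. They ask that $p$ be large enough and put no upper limit on it. In the experiments of [1], $p$ is taken well beyond the first dimension in which the DP can be met, and the penalty stabilizes the error. However, both $\mathcal V_p$ and the required $p$ change with the data. This raises the question of how far the regularization property [1, Theorem 5] extends to the original problem.

The closest results that we know are upper bounds for methods without a general penalty. Nemirovskii [6] proved that LSQR with the DP is order optimal; see [7, 8], and see Kindermann [9] for rational Krylov subspaces. Golub-Kahan-Tikhonov methods with $L=I$ are analyzed in Hilbert space in [10–12]. Seidman's example of divergence [13] concerns unpenalized least squares in prescribed subspaces. We are not aware of a published lower bound, as $\delta\to0$, for (2) in Krylov subspaces.

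Our main result answers the question for two standard deblurring problems. Let $A$ average over the unit ball of $\mathbb R^d$, $d\in\{1,2\}$. Let $L=(-\Delta)^{s/2}$ with $s\ge1$, and put $\gamma=2s/(d+1)$. Let $x^\dagger$ be a Schwartz function whose Fourier transform has no zero on the closed main lobe of the blur. For an explicit $h\asymp\delta^{2/3}$, a constant $C_0$, and all $p\ge C_0/h$, we bound the worst-case error of PIT above and below by constant multiples of

$$\min\left\{\delta^{1/3}e^{(1\pm\varepsilon)ph},\ \delta^{(1-2\gamma)/3}\right\}, \tag{3}$$

where $\varepsilon>0$ is arbitrary. Thus convergence is lost at $p\sim\log(1/\delta)/(3h)$, which exceeds the LSQR stopping index by only a logarithmic factor.

The first term of (3), with the plus sign, bounds the error of *every* vector of $\mathcal V_p$ that satisfies the DP. Until the second term takes over, the penalty therefore gives essentially no worst-case protection. Our lower bounds use constructed noise that satisfies (1), and we make no claim about white noise.

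Section 2 describes the class of methods and proves two estimates for (2). Section 3 establishes (3). Section 4 treats general operators, and Section 5 contains concluding remarks.

## 2 PIT solutions

Fix $1<\tau_0<\tau_1\le\tau$, and let $\delta$ be so small that $\|b^\delta\|>\tau\delta$. We assume that $\mathcal V_p\subset\mathcal D(L)$. An iterate $x=x^{(K)}$ of (2), with any positive parameters, is called a *PIT solution in $\mathcal V$* if

$$\tau_1\delta\le\|b^\delta-Ax\|\le\tau\delta. \tag{4}$$

Introduce the LSQR residual norms and stopping index

$$\eta_p=\min_{x\in\mathcal V_p}\|b^\delta-Ax\|,\qquad p_\delta=\min\{p:\eta_p\le\tau_0\delta\}.$$

A *PIT method* is any rule that returns a PIT solution in $\mathcal V_p$ whenever $p\ge p_\delta$.

Write $r^{(k)}=b^\delta-Ax^{(k)}$. As $\mu_k$ varies, $\|r^{(k+1)}\|$ takes all values in $(\eta_p,\|r^{(k)}\|)$. Hence the non-iterated method with the DP is a PIT method.

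So is Algorithm 1 of [1], started at zero. It has parameters $0<2\rho<q<1$ and $\tau=(1+2\rho)/(1-2\rho)$. While $\|r^{(k)}\|>\tau\delta$, it enforces

$$\|r^{(k+1)}\|=\max\left\{q\|r^{(k)}\|,\ 2\rho\|r^{(k)}\|+(1+\rho)\delta\right\}.$$

The right-hand side exceeds $(1+\rho)\delta$. Since $2\rho+(1+\rho)/\tau<1$, it is at most a fixed fraction of $\|r^{(k)}\|$. The algorithm therefore terminates, and (4) holds with $\tau_1=1+\rho$.

Let $\mathcal V$ have finite dimension. The generalized singular value decomposition gives a basis $\{y_j\}$ of $\mathcal V$ and numbers $t_j>0$ such that $Ay_j=t_jz_j$ and both $\{Ly_j\}$ and $\{z_j\}$ are orthonormal. Put

$$\Psi(t)=\prod_{k<K}(1+t^2/\mu_k)^{-1},\qquad S=\sum_{k<K}\mu_k^{-1}.$$

Then $x=x^{(K)}$ and $r=r^{(K)}$ satisfy

$$x=\sum_j\frac{1-\Psi(t_j)}{t_j}\langle b^\delta,z_j\rangle y_j,\qquad \langle r,z_j\rangle=\Psi(t_j)\langle b^\delta,z_j\rangle. \tag{5}$$

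We will use the elementary bounds (cf. [14])

$$\Psi(t)\le(1+St^2)^{-1},\qquad 0\le1-\Psi(t)\le\min\{1,St^2\}\le\sqrt S\,t. \tag{6}$$

Part (i) of the following lemma is the monotonicity argument of [1, 2, 15]. Part (ii) is the source of our lower bound. It says that an iterate with an unusually large penalty must fit the data in every direction whose penalty is small.

**Lemma 1** *Let $\dim\mathcal V<\infty$, let $x$ be an iterate of (2) with residual $r$, let $u\in\mathcal V$, and put $\varrho=\|b^\delta-Au\|$.*

(i) *If $\varrho\le\|r\|$, then $\|Lx\|\le2\|Lu\|$.*

(ii) *If $\|Lx\|\ge2\|Lu\|$, then $\|Lx\|\,|\langle r,Av\rangle|\le3\varrho^2\|Lv\|$ for all $v\in\mathcal V$.*

*Proof* (i) The residual norms do not increase, so they are all at least $\varrho$. The normal equations for (2) give

$$\|L(x^{(k)}-u)\|^2-\|L(x^{(k+1)}-u)\|^2\ge\frac2{\mu_k}\left\langle r^{(k+1)},\,r^{(k+1)}-(b^\delta-Au)\right\rangle\ge0.$$

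Hence $\|L(x-u)\|\le\|Lu\|$.

(ii) Write $u=\sum_j\alpha_jy_j$ and $\langle b^\delta,z_j\rangle=t_j\alpha_j+\beta_j$. Then $\sum\alpha_j^2=\|Lu\|^2$ and $\sum\beta_j^2\le\varrho^2$. By (5) and (6), $\|Lx\|\le\|Lu\|+\sqrt S\varrho$. The hypothesis now yields $\|Lu\|\le\sqrt S\varrho$ and $\|Lx\|\le2\sqrt S\varrho$. Since $t^2\Psi(t)\le1/S$ and $t\Psi(t)\le1/(2\sqrt S)$,

$$|\langle r,Av\rangle|\le\left(\frac{\|Lu\|}{S}+\frac{\varrho}{2\sqrt S}\right)\|Lv\|\le\frac{3\varrho}{2\sqrt S}\|Lv\|.$$

Multiplying by the bound for $\|Lx\|$ completes the proof. □

## 3 The worst-case error in deblurring

### 3.1 The problems

Let $d\in\{1,2\}$, and let $A$ act on $L^2(\mathbb R^d)$ by convolution with the normalized indicator function of the unit ball. Under the unitary Fourier transform, $A$ is multiplication by $a(\xi)=\phi(|\xi|)$, where

$$\phi(t)=\frac{\sin t}{t}\quad(d=1),\qquad \phi(t)=\frac{2J_1(t)}{t}\quad(d=2).$$

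Thus $A$ is self-adjoint and injective, $\|A\|=1$, and

$$\mathcal V_p=\{f(A)b^\delta:\ f\text{ is an odd polynomial of degree at most }2p-1\}.$$

Let $L=(-\Delta)^{s/2}$ with $s\ge1$. The values $s=1$ and $s=2$ give the gradient and Laplacian penalties. Put

$$m=(d+1)/2,\qquad \gamma=s/m>1/2.$$

Data are called *admissible* if they belong to $\mathcal D(L)$ and satisfy (1).

In this section $c$ and $C$ denote positive constants. They may depend on $d,s,x^\dagger,\tau_0,\tau_1,\tau$ and on a given $\varepsilon\in(0,1)$, but not on $\delta$, $p$, the data, or the $\mu_k$. All statements hold for $\delta\le\delta_0$, where $\delta_0$ is a constant of the same kind.

We need some classical facts about Bessel functions. The positive zeros $\zeta_1<\zeta_2<\cdots$ of $\phi$ are simple, $\phi$ decreases on $[0,\zeta_1]$, and $\phi'$ has a bounded number of zeros in each unit interval. For some $c_*>0$ and $t_*$,

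$$\phi(t)=c_*t^{-m}\left(\cos(t-t_*)+O(1/t)\right),\qquad \phi'(t)=-c_*t^{-m}\left(\sin(t-t_*)+O(1/t)\right).$$

In particular, $|\phi(t)|+|\phi'(t)|\ge c(1+t)^{-m}$. These facts have the following consequences.

- (A1) $|\xi|^s\le C|a(\xi)|^{-\gamma}$.
- (A2) $\|x\|\le C(\|Ax\|+\|Lx\|)$ for $x\in\mathcal D(L)$.
- (A3) The set $\{t\in[j,j+1]:|\phi(t)|\le\sigma\}$ has measure at most $C(1+j)^m\sigma$ for all $j\ge0$ and $\sigma>0$.
- (A4) For small $\sigma>0$ there is a bounded interval $J\subset[c\sigma^{-1/m},\infty)$ with $\phi(J)\supset[-\sigma,\sigma]$.

Throughout this section, **$x^\dagger$ is a real Schwartz function with $\hat x^\dagger(\xi)\ne0$ for $|\xi|\le\zeta_1$.** Every Gaussian qualifies. Let $\chi(t)$ be the integral of $|\hat x^\dagger|^2$ over the sphere $|\xi|=t$, which is a sum of two terms when $d=1$. Define

$$w_0=2\sum_{j\ge1}\frac{\chi(\zeta_j)}{|\phi'(\zeta_j)|},\qquad h=\left(\frac{3\delta^2}{w_0}\right)^{1/3},\qquad \Lambda=\delta h^{-1-\gamma}. \tag{7}$$

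Then $0<w_0<\infty$, $\ \delta/h\asymp\sqrt h\asymp\delta^{1/3}$, and $\Lambda\asymp\delta^{(1-2\gamma)/3}\to\infty$.

Let $E(B)$ be the spectral projector of $|A|$ for a Borel set $B$, and write $E_\sigma=E([0,\sigma])$.

**Lemma 2** *The measure $\nu(B)=\|E(B)x^\dagger\|^2$ has a density $w$ with $\inf_{(0,1)}w>0$ and $\liminf_{\sigma\to0}w(\sigma)\ge w_0$. Moreover, as $\sigma\to0$,*

$$\|E_\sigma x^\dagger\|^2\sim w_0\sigma,\qquad \|E_\sigma b\|^2\sim\frac{w_0\sigma^3}{3}=\left(\frac\sigma h\right)^3\delta^2.$$

*Proof* The critical points of $\phi$ are isolated, so a change of variables gives

$$w(\sigma)=\sum_{|\phi(t)|=\sigma}\frac{\chi(t)}{|\phi'(t)|}.$$

We set $w=\infty$ at the countably many critical values. The root in $(0,\zeta_1)$ gives the positive infimum. The two roots near each $\zeta_j$ give the lower limit.

Split $\nu([0,\sigma])/\sigma$ into the contributions of the intervals $j\le t\le j+1$. By (A3) and the rapid decay of $\chi$, dominated convergence applies, and the limit is $w_0$. The last formula follows by integrating $\int_0^\sigma t^2\,d\nu(t)$ by parts. □

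Let $T_n$ be the Chebyshev polynomial of degree $n$. For odd $n$, the Fejér polynomial $F_n(\sigma)=(T_n(\sigma)/(n\sigma))^2$ is even and has degree $2n-2$. On $[-1,1]$ it satisfies

$$0\le F_n(\sigma)\le\min\{1,(n\sigma)^{-2}\},\qquad 1-F_n(\sigma)\le(n\sigma)^2/3. \tag{8}$$

These bounds follow from $|T_n|\le1$ and from the fact that $F_n(\sin\vartheta)$ is the square of $n^{-1}\sum_{|j|<n/2}\cos2j\vartheta$.

**Lemma 3** *Let $\ell=\lceil(1+\gamma)/2\rceil$, let $n$ be odd, and let $b^\delta$ be admissible. Then $u_n=A^{-1}(I-F_n(A))^\ell b^\delta$ belongs to $\mathcal V_{\ell n}$, and*

$$\|F_n(A)b\|\le Cn^{-3/2},\qquad \|b^\delta-Au_n\|\le\delta+Cn^{-3/2},\qquad \|Lu_n\|\le\|Lx^\dagger\|+C\delta n^{1+\gamma}.$$

*Proof* The function $(1-F_n(\sigma))^\ell/\sigma$ is an odd polynomial of degree less than $2\ell n$. Since $\nu([0,\sigma])\le C\sigma$, summation over dyadic intervals gives

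$$\|F_n(A)b\|^2\le\int\min\{\sigma^2,n^{-4}\sigma^{-2}\}\,d\nu(\sigma)\le Cn^{-3}. \tag{9}$$

The second estimate follows from $0\le1-(1-F_n)^\ell\le\min\{1,\ell F_n\}$.

The exact data contribute at most $\|Lx^\dagger\|$ to $\|Lu_n\|$. By (A1) and (8), the noise contributes at most

$$C\delta\sup_{\sigma>0}\sigma^{-1-\gamma}\min\{1,(n\sigma)^{2\ell}\}=C\delta n^{1+\gamma}.\qquad □$$

### 3.2 Upper bounds

We use the sharp Remez inequality of Tikhonov and Yuditskii [16, Theorem 1.1]. Suppose that a trigonometric polynomial $Q$ of degree at most $p$ satisfies $|Q|\le1$ on a period, except on a set of measure at most $4y<2\pi$. Then

$$\max|Q|\le T_{2p}(\sec y)\le e^{2p\tan y}. \tag{10}$$

The second inequality holds because $\operatorname{arcosh}(\sec y)=\operatorname{arsinh}(\tan y)$.

**Proposition 4** *Let $b^\delta$ be admissible. Every $x\in\mathcal V_p$ with $\|b^\delta-Ax\|\le\tau\delta$ satisfies*

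$$\|x-x^\dagger\|\le C\delta^{1/3}e^{(1+\varepsilon)ph}.$$

*Such vectors exist only if $p\ge c/h$.*

*Proof* Write $x=Ag(A^2)b^\delta$ and $R(\lambda)=1-\lambda g(\lambda)$, where $R$ is a polynomial of degree at most $p$. Put $\kappa=\varepsilon/10$ and

$$G=\{\sigma\in[0,1]:|R(\sigma^2)|>\tau/\kappa\}.$$

The residual bound gives $\|E(G)b^\delta\|\le\kappa\delta$. Therefore

$$\int_G\sigma^2w(\sigma)\,d\sigma=\|E(G)b\|^2\le(1+\kappa)^2\delta^2.$$

Fix $\sigma_1>0$ such that $w\ge w_0/(1+\kappa)$ and $(1-\sigma^2)^{-1/2}\le1+\kappa$ on $(0,\sigma_1]$. Let $G_1=G\cap[0,\sigma_1]$. Since $\int_{G_1}\sigma^2d\sigma\ge|G_1|^3/3$, we have $|G_1|\le(1+\kappa)h$. Lemma 2 also gives $|G\setminus G_1|\le C\delta^2$. Hence

$$y:=\int_G\frac{d\sigma}{\sqrt{1-\sigma^2}}\le(1+\kappa)^2h+C\delta.$$

Because $\delta=o(h)$, it follows that $\tan y\le(1+\varepsilon/2)h$ for small $\delta$.

The trigonometric polynomial $R(\sin^2(\vartheta/2))$ exceeds $\tau/\kappa$ in modulus on a subset of $[-\pi,\pi]$ of measure $4y$. By (10), $|R|\le Ce^{(2+\varepsilon)ph}$ on $[0,1]$. Markov's inequality yields

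$$\max_{[0,1]}|g|\le\max_{[0,1]}|R'|\le Cp^2e^{(2+\varepsilon)ph}\le C\beta^{-2},\qquad \beta:=he^{-(1+\varepsilon)ph}. \tag{11}$$

We split the error at $\beta\le h$. By (11) and Lemma 2,

$$\|(I-E_\beta)(x-x^\dagger)\|\le\frac{(\tau+1)\delta}{\beta},\qquad \|E_\beta x\|\le\frac C\beta\|E_hb^\delta\|\le\frac{C\delta}\beta,\qquad \|E_\beta x^\dagger\|\le C\sqrt h\le\frac{C\delta}\beta.$$

This proves the error bound.

Finally, if $ph\le1$, then (11) gives $|g|\le Cp^2$, so $R(\sigma^2)\ge1/2$ for $0\le\sigma\le c/p$. Thus $\|E_{c/p}b\|\le(2\tau+1)\delta$, and Lemma 2 forces $c/p\le Ch$. □

**Proposition 5** *There is a constant $C_0$ such that $p_\delta\le C_0/h$ for all admissible data, and every PIT solution $x$ in $\mathcal V_p$ with $p\ge C_0/h$ satisfies $\|x-x^\dagger\|\le C\Lambda$.*

*Proof* By Lemma 3, we can choose $C_0$ and an odd $n$ with $\ell n\le C_0/h$ and $\|b^\delta-Au_n\|\le\tau_0\delta$. Lemma 1(i) gives $\|Lx\|\le2\|Lu_n\|\le C\Lambda$. Now apply (A2) to $x-x^\dagger$. □

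Propositions 4 and 5 show that $p_\delta\asymp\delta^{-2/3}$ and that LSQR stopped at $p_\delta$ has error $O(\delta^{1/3})$. A standard filter argument gives the same rate for the unprojected iteration.

**Proposition 6** *Let $\mathcal V=\mathcal D(L)$ and let $b^\delta$ be admissible. Every iterate of (2) that satisfies (4) has error at most $C\delta^{1/3}$.*

*Proof* Put $t(\xi)=|a(\xi)|/|\xi|^s$. Then $\hat r=\Psi(t)\hat b^\delta$ and $\hat x=(1-\Psi(t))\hat b^\delta/a$. Let $\Pi_\sigma$ be the Fourier projector onto $\{t\le\sigma\}$. By (A3), $\|\Pi_\sigma Lx^\dagger\|^2\le C\sigma$.

Since $|\hat b|=t\,|\widehat{Lx^\dagger}|$, the summation in (9), with $\sqrt S$ in place of $n$, gives

$$(\tau_1-1)\delta\le\|\Psi(t)\hat b\|\le CS^{-3/4}.$$

Thus $\sqrt S\le C/h$. Splitting with $\Pi_h$ and using (6), we obtain

$$\|L(x-x^\dagger)\|\le(\tau+1)\delta/h+\|\Pi_hLx^\dagger\|+\sqrt S\delta\le C\delta^{1/3}.$$

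The result follows from (A2). □

### 3.3 The lower bound

The construction perturbs the data in three ways.

1. It removes the spectral components below approximately $h$. Polynomials can grow exponentially in the resulting gap.
2. It puts a low-frequency component with a very small singular value into the gap.
3. It copies a band of the signal to high frequencies that have the same values of $a(\xi)$.

No function of $A$ can separate the copy from the original. Meeting the DP therefore requires a large penalty, and Lemma 1(ii) then forces the method to fit the component in the gap.

**Proposition 7** *For every $p\ge1$ there are admissible data $b^\delta$, belonging to every Sobolev space $H^k(\mathbb R^d)$, with the following property. Let $\mathcal V$ be any finite-dimensional space with*

$$\mathcal V_p\subset\mathcal V\subset\{f(A)b^\delta:\ f\text{ is a bounded real Borel function}\}. \tag{12}$$

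*Then every iterate $x$ of (2) with $\|b^\delta-Ax\|\le\tau\delta$ satisfies*

$$\|x-x^\dagger\|\ge c\min\left\{\delta^{1/3}e^{(1-\varepsilon)ph},\ \Lambda\right\}.$$

*Proof* Put

$$\kappa=\varepsilon/10,\qquad \alpha=(1-\varepsilon/4)h,\qquad \beta=Mh\max\{e^{-(1-\varepsilon)ph},h^\gamma\}.$$

The constant $M\ge1$ is fixed in Step 4, and the constants that appear before then do not depend on it. It suffices to prove that $\|x-x^\dagger\|\ge c\delta/\beta$.

By Lemma 2, we can fix $0<c_0\le\min\{e^{-2\ell},\varepsilon/8\}$ such that

$$\|E_{2\sigma}x^\dagger\|\le\frac{\kappa\delta}{16\sigma}\qquad\text{for }0<\sigma\le c_0h. \tag{13}$$

The same lemma gives $\|E_\alpha b\|\le(1-\varepsilon/4)\delta$.

If $\beta>c_0h$, take $b^\delta=b-E_\alpha b$. Then $E_\alpha x=0$, so the error is at least $\|E_\alpha x^\dagger\|\ge c\sqrt h\ge c\delta/\beta$.

From now on assume that $\beta\le c_0h$. This implies $ph\ge2\ell$ and $\alpha-2\beta\ge(1-\varepsilon/2)h$. We will take

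$$b^\delta=b-E_\alpha b+e_1+e_2,\qquad \|e_1\|=\|e_2\|=\kappa\delta,$$

so that (1) holds. Both $\hat e_1$ and $\hat e_2$ will have compact support. Steps 1 and 2 are valid for every such $e_1$ with $e_1=E_{2\beta}e_1$, and we specify $e_1$ in Step 3.

*Step 1: the penalty must be large.* Fix $D$ with $D^3-1>4\tau^2$. Put $B=(h,Dh]$ and $b_B=E(B)b$. Lemma 2 gives $\|b_B\|\ge2\tau\delta$. Let $\omega$ be the spectral measure of $b_B$ with respect to $A$. It is absolutely continuous, because the critical points of $\phi$ are isolated.

By (A4), choose a bounded interval $J\subset[ch^{-1/m},\infty)$ with $\phi(J)\supset[-Dh,Dh]$. Let $\omega_J$ be the image under $a$ of Lebesgue measure on $\{|\xi|\in J\}$. The Lipschitz function $\phi$ maps null sets to null sets, so $\omega\ll\omega_J$. Define $\hat e_2$ to vanish for $|\xi|\notin J$, and otherwise let

$$|\hat e_2(\xi)|^2=\frac{\kappa^2\delta^2}{\|b_B\|^2}\,\frac{d\omega}{d\omega_J}(a(\xi)).$$

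Give $\hat e_2$ the phase of $\hat b$, with phase $1$ where $\hat b=0$. Then $e_2$ is real, $e_2=E(B)e_2$, and for all bounded Borel $f$,

$$\|f(A)e_2\|=\kappa\delta\,\frac{\|f(A)b_B\|}{\|b_B\|}. \tag{14}$$

The choice of phase and the inequalities $2\beta<\alpha<h$ give

$$|\hat b^\delta|\ge\max\{|\hat b_B|,|\hat e_2|\}\quad\text{almost everywhere}. \tag{15}$$

Write $x=f(A)b^\delta$ and $r=b^\delta-Ax$. By (15),

$$\|(I-Af(A))b_B\|\le\|r\|\le\|b_B\|/2.$$

Hence $\|f(A)b_B\|\ge\|b_B\|/(2Dh)$. Using (15) again, and then (14), we obtain

$$\|Lx\|\ge\|Lf(A)e_2\|\ge ch^{-\gamma}\frac{\kappa\delta}{2Dh}=:c_1\Lambda. \tag{16}$$

*Step 2: the residual is nearly orthogonal to directions of small penalty.* By Lemma 3 and since $\Lambda\to\infty$, we can fix a constant $\theta\in(0,1/2]$ and choose an odd $n\in[\theta/h,2\theta/h]$ such that, for all admissible data,

$$\|Lu_n\|\le c_1\Lambda/2,\qquad \|b^\delta-Au_n\|\le C\delta,\qquad \|F_n(A)b\|\le C\delta.$$

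We have $p\ge2\ell n$, so $u_n\in\mathcal V$. Lemma 1(ii) and (16) yield

$$|\langle r,Av\rangle|\le C\delta^2\,\|Lv\|/\Lambda\qquad\text{for all }v\in\mathcal V. \tag{17}$$

*Step 3: a Krylov vector concentrated in the gap.* Consider the even polynomial

$$P(\sigma)=(n\sigma)^2F_n(\sigma)^2\;T_{p-2n}\!\left(1+2\,\frac{\alpha^2-\sigma^2}{1-\alpha^2}\right).$$

It has degree $2p-2$ and vanishes at zero. For $\alpha\le|\sigma|\le1$, the argument of $T_{p-2n}$ lies in $[-1,1]$, so (8) gives

$$|P(\sigma)|\le F_n(\sigma)\le1. \tag{18}$$

For $\beta\le\sigma\le2\beta$, we have $F_n(\sigma)\ge2/3$, and the argument equals $1+2z^2$ with $z\ge\alpha-2\beta\ge(1-\varepsilon/2)h$. For small $\delta$, this gives $\operatorname{arsinh}z\ge(1-\varepsilon)h$. Since $T_N(1+2z^2)=\cosh(2N\operatorname{arsinh}z)$ and $nh\le1$,

$$P(\sigma)\ge\frac29\left(\frac{\theta\beta}{h}\right)^2e^{2(1-\varepsilon)(ph-2)}\ge cM^2.$$

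By continuity, there are $\beta'\in(\beta,2\beta]$ and $P_0\ge cM^2$ such that $P_0\le P\le2P_0$ on $[\beta,\beta']$. Let $\hat e_1$ be the multiple of norm $\kappa\delta$ of the indicator function of

$$\{\xi:\ |\xi|<\zeta_1,\ \beta\le a(\xi)\le\beta'\}.$$

The vector $v=A^{-1}P(A)b^\delta$ belongs to $\mathcal V_p$. Write $v=v_0+v_1$, where $v_0=A^{-1}P(A)e_1$. Since $E_\alpha(b^\delta-e_1)=0$, it follows from (18) and (A1) that

$$\|Av_1\|\le\|F_n(A)b\|+\|e_2\|\le C\delta,\qquad \|Lv_1\|\le\|Lx^\dagger\|+Ch^{-1-\gamma}\|e_2\|\le C\Lambda.$$

Since $\hat e_1$ is supported in $|\xi|\le\zeta_1$ and $\beta\ge Mh^{1+\gamma}$,

$$\|Lv_0\|\le CP_0\delta/\beta\le CP_0\Lambda/M.$$

Moreover, $\langle b^\delta,Av_0\rangle=\langle e_1,P(A)e_1\rangle\ge P_0\kappa^2\delta^2$.

*Step 4: the component in the gap is fitted.* These estimates and (17) give

$$\langle Ax,Av_0\rangle=\langle b^\delta,Av_0\rangle-\langle r,Av\rangle+\langle r,Av_1\rangle\ge P_0\delta^2\left(\kappa^2-\frac CM-\frac C{P_0}\right).$$

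Recall that $P_0\ge cM^2$, and fix $M$ so large that the last factor is at least $\kappa^2/2$. On the other hand,

$$\langle Ax,Av_0\rangle=\langle E_{2\beta}x,AP(A)e_1\rangle\le4\beta P_0\kappa\delta\,\|E_{2\beta}x\|.$$

Thus $\|E_{2\beta}x\|\ge\kappa\delta/(8\beta)$. By (13), $\|x-x^\dagger\|\ge\kappa\delta/(16\beta)$. □

### 3.4 The threshold

Fix any PIT method. For $p\ge C_0/h$, let $\mathcal E(\delta,p)$ be the supremum of its error in $\mathcal V_p$ over all admissible data.

**Theorem 8** *Let $A$, $L$, and $x^\dagger$ be as in Section 3.1, and let $h$ be given by (7). For every $\varepsilon\in(0,1)$ there are $c,C,\delta_0>0$ such that, for all $\delta\le\delta_0$ and $p\ge C_0/h$,*

$$c\min\left\{\delta^{1/3}e^{(1-\varepsilon)ph},\,\delta^{(1-2\gamma)/3}\right\}\le\mathcal E(\delta,p)\le C\min\left\{\delta^{1/3}e^{(1+\varepsilon)ph},\,\delta^{(1-2\gamma)/3}\right\}.$$

*In particular, let $p=p(\delta)\ge C_0/h$ satisfy $ph/\log(1/\delta)\to t\in[0,\infty]$. Then*

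$$\lim_{\delta\to0}\frac{\log\mathcal E(\delta,p)}{\log\delta}=\max\left\{\frac13-t,\ \frac{1-2\gamma}3\right\}.$$

*The worst-case error tends to zero if $t<1/3$ and to infinity if $t>1/3$. It has exact order $\delta^{(1-2\gamma)/3}$ if $t>2\gamma/3$.*

*Proof* The bounds follow from Propositions 4, 5, and 7. The other statements follow by taking $\varepsilon$ arbitrarily small. □

Table 1 lists the rates for the usual penalties.

**Table 1** Worst-case errors with the DP. The last column is for $t>2\gamma/3$.

| Blur | Penalty | LSQR | Unprojected iteration | PIT |
|---|---|---|---|---|
| Motion, $d=1$ | First derivative | $O(\delta^{1/3})$ | $O(\delta^{1/3})$ | $\asymp\delta^{-1/3}$ |
| Motion, $d=1$ | Second derivative | $O(\delta^{1/3})$ | $O(\delta^{1/3})$ | $\asymp\delta^{-1}$ |
| Out-of-focus, $d=2$ | Gradient | $O(\delta^{1/3})$ | $O(\delta^{1/3})$ | $\asymp\delta^{-1/9}$ |
| Out-of-focus, $d=2$ | Laplacian | $O(\delta^{1/3})$ | $O(\delta^{1/3})$ | $\asymp\delta^{-5/9}$ |

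The freedom in (12) has two consequences. First, the data constructed for dimension $p$ give the same lower bound in all larger dimensions, so further steps do not remove the error. Second, the Arnoldi space $\mathcal K_N(A,b^\delta)$ satisfies (12) when $N\ge2p$. Hence the Arnoldi version of PIT also diverges in the worst case if $\liminf Nh/\log(1/\delta)>2/3$. We do not claim that this last constant is sharp.

## 4 General operators

We return to the setting of Section 2. At $p=p_\delta$, the subspace and the DP already control the error, whatever $L$ is. The proof uses the orthogonal polynomial technique of Nemirovskii [6].

We also use his theorem on LSQR, in the form given in [7, Chapter 3]. The LSQR iterate $x_{\rm LS}$ at step $p_\delta$ converges to $x^\dagger$ as $\delta\to0$. Its error is $O(\delta^{2\alpha/(2\alpha+1)})$ if $x^\dagger\in\operatorname{range}((A^*A)^\alpha)$ with $\alpha>0$.

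**Proposition 9** *Both conclusions hold for any choice of $x\in\mathcal V_{p_\delta}$ with $\|b^\delta-Ax\|\le\tau\delta$. In particular, they hold for PIT solutions in $\mathcal V_{p_\delta}$, uniformly in $L$.*

*Proof* Put $p=p_\delta$ and $\tau'=(1+\tau_0)/2$. Let $\omega$ be the spectral measure of $b^\delta$ with respect to $AA^*$, and suppose that $\beta>0$ satisfies

$$\omega([0,\beta^2])\le(\tau'\delta)^2. \tag{19}$$

Let $\theta_1<\dots<\theta_p$ be the Ritz values of $A^*A$ on $\mathcal V_p$. They are the zeros of the LSQR residual polynomial, which is orthogonal to polynomials of lower degree with respect to $\lambda\,d\omega(\lambda)$. Put

$$Q(\lambda)=\prod_{j=2}^p(1-\lambda/\theta_j),\qquad I_j=\int\lambda^jQ(\lambda)^2\,d\omega(\lambda).$$

If $p\ge2$, the smallest Ritz value $\theta'$ at step $p-1$ satisfies $\theta'<\theta_2$ and $\eta_{p-1}^2\le\omega([0,\theta'])$; see [8, (7.7)]. Since $\eta_{p-1}>\tau_0\delta$, (19) implies $\beta^2<\theta_2$. Thus $|Q|\le1$ on $[0,\beta^2]$, and this also holds when $p=1$.

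We have $I_0\ge\eta_{p-1}^2>\tau_0^2\delta^2$. Orthogonality gives $I_2=\theta_1I_1\le\theta_1\sqrt{I_0I_2}$. Therefore

$$\theta_1^2I_0\ge I_2\ge\beta^4\left(I_0-(\tau'\delta)^2\right)\ge\beta^4\left(1-(\tau'/\tau_0)^2\right)I_0.$$

The LSQR residual is orthogonal to $A\mathcal V_p$, so $\|A(x-x_{\rm LS})\|\le\tau\delta$. Consequently,

$$\|x-x_{\rm LS}\|\le\frac{\tau\delta}{\sqrt{\theta_1}}\le\tau\left(1-(\tau'/\tau_0)^2\right)^{-1/4}\frac\delta\beta.$$

The spectral component of $b$ in $[0,\beta^2]$ has norm $o(\beta)$. For each fixed $N$, (19) therefore holds with $\beta=N\delta$ once $\delta$ is small, which gives convergence. Under the source condition that norm is $O(\beta^{2\alpha+1})$, and we may take $\beta=c\delta^{1/(2\alpha+1)}$. □

Without further assumptions, $p_\delta$ cannot be replaced by $p_\delta+1$. The next theorem applies, for example, to the Dirichlet Laplacian on a bounded domain.

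**Theorem 10** *Let $L$ be positive definite and self-adjoint with compact inverse on an infinite-dimensional Hilbert space. Let $\Gamma:(0,\infty)\to(0,\infty)$ be any function. There are*

- *a compact, injective, positive operator $A$ that commutes with $L$,*
- *a solution $x^\dagger$ that lies in $\operatorname{range}(A^\alpha)\cap\mathcal D(L^\alpha)$ for all $\alpha>0$, and*
- *data $b^{\delta_k}$ that satisfy (1) with $\delta_k\to0$,*

*such that every PIT solution in $\mathcal V_p$ with $p\ge p_{\delta_k}+1$ has error at least $\Gamma(\delta_k)$.*

*Proof* Split an orthonormal eigenbasis of $L$ into two infinite families, $\{f_1,f_2,\dots\}$ and $\mathcal G$. We will set $Af_i=\sigma_if_i$, $x^\dagger=\sum\xi_if_i$, and $b_i=\sigma_i\xi_i$. Start with $\sigma_1=\xi_1=1$.

Suppose that $\sigma_1>\dots>\sigma_k>0$ and $\xi_1,\dots,\xi_k>0$ have been chosen. Define $D_k\ge0$ by

$$D_k^2=\min\Big\{\sum_{i\le k}R(\sigma_i^2)^2b_i^2:\ \deg R<k,\ R(0)=1\Big\}.$$

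No such polynomial has $k$ zeros, so $D_k>0$. Choose positive numbers with

$$\delta_k<\frac{\min\{D_k,b_k,1/k\}}{2\tau},\qquad \sigma_{k+1}\le\min\left\{\frac{\sigma_k}2,\frac{\delta_k}{6(\Gamma(\delta_k)+1)}\right\},$$

and put $\xi_{k+1}=2^{-k}\exp(-1/\sigma_{k+1}-\|Lf_{k+1}\|)$.

Next choose an unused $g_k\in\mathcal G$ whose eigenvalue is so large that $v_k=b_kf_k+\delta_kg_k/3$ satisfies

$$\frac{\sigma_k\|v_k\|}{\|Lv_k\|}\le\frac{\sigma_{k+1}}{\|Lf_{k+1}\|}. \tag{20}$$

Set $Ag_k=\sigma_kg_k$. On the elements of $\mathcal G$ that are never used, give $A$ positive eigenvalues from a sequence that tends to zero. Then $A$ and $x^\dagger$ have the stated properties.

Take

$$b^{\delta_k}=\sum_{i<k}b_if_i+v_k+\frac{\delta_k}3f_{k+1}.$$

Since $\|\sum_{i>k}b_if_i\|\le\sigma_{k+1}\le\delta_k/6$, condition (1) holds. We have $\eta_{k-1}\ge D_k>\tau\delta_k$. The residual polynomial $\prod_{i\le k}(1-\lambda/\sigma_i^2)$ shows that $\eta_k\le\delta_k/3$. Hence $p_{\delta_k}=k$.

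For $p\ge k+1$, the space $\mathcal V_p$ is spanned by $f_1,\dots,f_{k-1},v_k,f_{k+1}$. Up to scaling, these vectors can serve as the basis in (5). The two sides of (20) are the generalized singular values of the last two vectors.

By (4) and (5), the value of $\Psi$ that belongs to $v_k$ is at most $\tau\delta_k/b_k\le1/2$. Since $\Psi$ decreases, (20) gives the same bound for $f_{k+1}$. Therefore

$$\langle x-x^\dagger,f_{k+1}\rangle\ge\frac{\delta_k}{6\sigma_{k+1}}-\xi_{k+1}\ge\Gamma(\delta_k).\qquad □$$

In this example $b^{\delta_k}\in A\mathcal V_{k+1}$. Thus consistency of the projected system, which is the hypothesis (18) of [1], does not prevent divergence.

## 5 Conclusion

The regularization property stated in [1] for a fixed projected problem extends to the original problem at the LSQR stopping index. For general operators it can fail one step later, even when $A$ and $L$ commute and the solution satisfies all Hölder source conditions.

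For the two deblurring problems of Section 3, worst-case convergence persists for a further logarithmic factor in the dimension and ends at $p\sim\log(1/\delta)/(3h)$. Beyond this threshold, no choice of the parameters $\mu_k$ that meets the discrepancy principle restores it, and neither does adding further vectors of the form $f(A)b^\delta$ to the subspace. Whether a comparable threshold exists for random noise is not settled here.
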